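# Optimal Passivation under LQR Performance Is NP-Hard to Approximate for One Collocated Port, Even with Low-Order Dynamic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the LQR cost over linear state-feedback controllers that make a continuous-time LTI system passive at an external port. We prove that this problem is intractable already for stable, minimum-phase plants with one control input and one collocated port, for which the passivating gains form a convex set. Let $n$ be the plant order, let $L$ be the binary length of the data, and fix $\kappa\in(0,1)$. Unless P = NP, no polynomial-time algorithm comes within a factor $2^{L^{1-\kappa}}$ of the best passivating static gain, even if it may return an LTI controller with $n^{1-\kappa}$ states. Under the exponential time hypothesis, the same holds for $o(n/\log n)$ states. The hard plants have exponentially large or small entries. Without any complexity assumption, we also show that the cost can have exponentially many local minimizers on a convex polytope of passivating gains, and that all controllers with fewer than $n/5$ states can be arbitrarily suboptimal.

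**Keywords:** Linear quadratic regulator, passivity, computational complexity, reduced-order control

## 1. Introduction

Passivity allows the components of a network to be designed separately, because it certifies stability of their interconnection. It says little about the quality of the transients. Gießler, Jané-Soneira and Hohmann (2026) therefore asked for the state-feedback gain of least LQR cost among those that make a given external port passive. Either requirement alone leads to a semidefinite program. This paper shows that their combination admits no efficient approximation in the worst case, even when the passivity constraint is convex in the gain.

### 1.1 Literature Review

Gießler et al. (2026, Props. 5 and 6) observe that the usual changes of variables leave a bilinear coupling between the two requirements. This does not exclude other reformulations or algorithms. They replace the set of passivating gains by a convex polytope and minimize the cost over it by a projected gradient flow. Gießler and Hohmann (2026) avoid the polytope by a lifted flow and report convergence to a local minimizer on a nonconvex region. Neither paper proves a complexity bound.

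Several neighboring problems are benign. Pai et al. (2026) establish global optimality of stationary points for the classical mixed $H_2/H_\infty$ cost, which bounds the $H_2$ cost from above. Scruggs (2025) gives a convex approach to $H_2$ control when the controller itself must be passive. Lee (2026) shows that contractible open semialgebraic sets have LMI reformulations in a broad sense, with no bound on the effort needed to find them. Exact mixed $H_2/H_\infty$ optima can have infinite order (Megretski, 1994), but this does not say how much is lost at a given finite order.

NP-hardness is known for general bilinear matrix inequalities (Toker and Özbay, 1995) and for stabilization with bounded gains (Blondel and Tsitsiklis, 1997). It has recently been proved for unconstrained static output feedback (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026). In these problems, finding a feasible point is already hard. Here the whole state is measured and a feasible gain is available in closed form.

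Our reduction uses two older ideas. A subset problem is encoded in the roots of a polynomial that obeys a linear constraint, as in hardness proofs for Reed–Solomon decoding (Guruswami and Vardy, 2005). The resulting system is then replicated by the reactance transformation of classical filter design.

### 1.2 Contributions

All results concern stable, minimal, minimum-phase plants with one input, one collocated port, no feedthrough, and weights $Q=I_n$, $R=1$. All controllers are LTI.

1. We prove that optimal passivation is NP-hard to approximate within $2^{L^{1-\kappa}}$, for strict and nonstrict passivity alike. This remains true if the algorithm may use $n^{1-\kappa}$ controller states and only has to compete with static gains (Theorem 10 and Corollary 11). The data are encoded in binary, and strong NP-hardness is not claimed.
2. We construct convex polytopes of strictly passivating gains on which the cost has exponentially many local minimizers (Corollary 12). Hence the unique, globally attracting minimizer asserted in Gießler et al. (2026, Thm. 14) need not exist.
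3. We give plants for which every passivating controller with fewer than $n/5$ states is worse, by any prescribed factor, than an explicit controller with $n$ states (Corollary 14).

### 1.3 Notation

The imaginary unit is $\mathrm j$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The Euclidean and spectral norms are written $\|\cdot\|$. A signal $g$ on $[0,\infty)$ has $L^2$ norm $\|g\|_2$ and Laplace transform $\hat g$.

A polynomial is identified with its coefficient vector, ordered by increasing degree. For a polynomial $a$ and $\mu\in\mathbb C$, we write
$$a^{[\mu]}(s)=\frac{a(s)-a(\mu)}{s-\mu}.$$
Real linear systems are extended to complex initial states by linearity.

## 2. Preliminaries

### 2.1 Passivity

Consider a system $(A,B,C)$ with scalar input and output, and let $G(s)=C(sI-A)^{-1}B$. We call it *strictly passive* if some $P\succ0$ satisfies
$$A^\top P+PA\prec0,\qquad B^\top P=C. \tag{1}$$
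If (1) holds with $\preceq$ in place of $\prec$, then $G$ is positive real (PR), i.e., analytic with $\operatorname{Re}G\ge0$ for $\operatorname{Re}s>0$. We use the following converse, which does not require minimality.

**Lemma 1** (Meyer–Kalman–Yakubovich; Ioannou and Sun, 1996, Sec. 3.5). *If $A$ is Hurwitz, $G\ne0$, and $G(s-\varepsilon)$ is PR for some $\varepsilon>0$, then (1) has a solution $P\succ0$.*

The next lemma is the only consequence of passivity that the lower bounds need.

**Lemma 2.** *Let $G=g_1/g_2$ be nonconstant and PR, where the polynomial $g_2$ is Hurwitz and need not be coprime to $g_1$. If $g_1$ has a double root at $\mathrm j\omega-\varepsilon$ with $\varepsilon>0$, then $g_2$ has a root $\mu$ with $|\mu-\mathrm j\omega|\le6\varepsilon\deg g_2$.*

*Proof:* The function $G$ maps the open right half-plane into itself. Hence $g_1$ has no roots there, and the Schwarz–Pick inequality gives $|G'(s)/G(s)|\le1/\operatorname{Re}s$.

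At $s=\mathrm j\omega+3\varepsilon$, each root of $g_1$ contributes a nonnegative amount to $\operatorname{Re}(G'/G)$. The double root contributes $1/(2\varepsilon)$. Summing over the roots $\mu$ of $g_2$,
$$\sum_\mu\frac1{|s-\mu|}\ge\frac1{2\varepsilon}-\frac1{3\varepsilon}=\frac1{6\varepsilon}.$$
The claim follows from $|\mu-\mathrm j\omega|\le|s-\mu|$. ∎

### 2.2 Signals with Prescribed Poles

By the Cauchy–Schwarz inequality,
$$|\hat g(s)|\le\|g\|_2\big/\sqrt{2\operatorname{Re}s}\qquad(\operatorname{Re}s>0). \tag{2}$$
The following lemma allows distant poles to be discarded.

**Lemma 3.** *Let $\hat g$ be strictly proper with Hurwitz denominator $\prod_{i=1}^{n'}(s-\mu_i)$, and let $r\le n'$. There is a polynomial $g_0$ of degree less than $r$ such that, for $\operatorname{Re}s\ge0$,*
$$\Big|\hat g(s)-\frac{g_0(s)}{\prod_{i\le r}(s-\mu_i)}\Big|\le\|g\|_2\Big(\sum_{i>r}\frac2{|s-\mu_i|}\Big)^{1/2}.$$

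*Proof:* The Takenaka–Malmquist functions
$$\varphi_i(s)=\frac{\sqrt{-2\operatorname{Re}\mu_i}}{s-\mu_i}\prod_{i'<i}\frac{s+\bar\mu_{i'}}{s-\mu_{i'}}$$
form an orthonormal basis of the strictly proper functions with the given denominator (Heuberger et al., 2005). Truncate the expansion of $\hat g$ after $r$ terms. Since $|\varphi_i(s)|^2\le2/|s-\mu_i|$ for $\operatorname{Re}s\ge0$, the Cauchy–Schwarz inequality bounds the remainder as stated. ∎

### 2.3 Subset Product

An instance of subset product consists of integers $m_1,\dots,m_k\ge2$ and $t\ge1$, of total binary length $L_0$. A vector $\eta\in\{0,1\}^k$ is a *solution* if $\prod_i m_i^{\eta_i}=t$.

The problem is NP-complete (Garey and Johnson, 1979). We recall a reduction from 3-SAT, since its size matters later. Assign distinct primes to the variables and clauses. For each literal, list the product of the prime of its variable and the primes of the clauses that contain it. List each clause prime twice more. Let $t$ be the product of the variable primes and the cubes of the clause primes. A solution exists exactly if the formula is satisfiable, and $k$ is twice the total number of variables and clauses.

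Given an instance, let $\pi_1,\dots,\pi_k$ be the first $k$ primes that do not divide $t\prod_i m_i$. Starting from $z_0^1=1$, let $z_i^0$ be the least power of $\pi_i$ that exceeds $z_{i-1}^1$, and put $z_i^1=m_iz_i^0$. Define
$$\mathcal Z=\{z_1^0<z_1^1<\dots<z_k^0<z_k^1\},\qquad T=t\prod_{i=1}^k z_i^0 .$$
These integers are computable in polynomial time.

**Lemma 4.** *A list of $k$ numbers from $\mathcal Z\cup\{-1\}$, with repetitions allowed, has product $T$ if and only if it is a permutation of $z_1^{\eta_1},\dots,z_k^{\eta_k}$ for a solution $\eta$.*

*Proof:* If the product is $T$, comparing the exponents of $\pi_i$ shows that exactly one entry lies in $\{z_i^0,z_i^1\}$. This accounts for all $k$ entries. Finally, $\prod_i z_i^{\eta_i}=T$ is equivalent to $\prod_i m_i^{\eta_i}=t$. ∎

## 3. Problem Formulation

We study the plant
$$\dot x=Ax+B(u+d),\qquad y=Cx, \tag{3}$$
with state $x\in\mathbb R^n$, scalar control input $u$, and scalar port $(d,y)$. This is the setting of Gießler et al. (2026) with $B_u=B_d=B$ and $D=0$. Lower bounds for (3) therefore apply to their general problem.

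**Assumption 1.** The matrices $A,B,C$ are rational, with total binary length $L$. The realization is minimal, $A$ is Hurwitz, $CB>0$, and all zeros of $C(sI-A)^{-1}B$ have negative real part.

A controller of order $\nu\ge0$ has the form
$$\dot x_c=A_cx_c+B_cx,\qquad u=-Kx-C_cx_c,\qquad x_c(0)=0\in\mathbb R^\nu .$$
It is *admissible* if the closed-loop matrix $A_{\rm cl}$ is Hurwitz and the transfer function from $d$ to $y$ is PR. It is *strictly passivating* if the closed loop satisfies (1). Every stabilizing controller that makes the port passive, strictly or not, is admissible.

The LQR cost for $Q=I_n$ and $R=1$ is
$$f=\sum_{i=1}^n\big(\|x\|_2^2+\|u\|_2^2\big)\Big|_{x(0)=e_i,\ d=0}.$$
For a static gain ($\nu=0$) we write $f_K$. The set of strictly passivating gains is denoted by $\mathcal P^+$, and $f^+=\inf_{K\in\mathcal P^+}f_K$.

**Objective 1.** Given a plant that satisfies Assumption 1, find an admissible controller of at most a prescribed order whose cost is within a prescribed factor of $f^+$.

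Feasibility poses no difficulty, as the following elementary fact shows.

**Lemma 5.** *Under Assumption 1, $\mathcal P^+$ is nonempty, open, and convex.*

*Proof:* Given $B^\top P=C$, the closed-loop inequality in (1) reads
$$A^\top P+PA-C^\top K-K^\top C\prec0.$$
It is strict and jointly linear in $(P,K)$, which gives openness and convexity. The gain that places the poles at $-1$ and at the $n-1$ zeros yields the transfer function $CB/(s+1)$. It lies in $\mathcal P^+$ by Lemma 1. ∎

## 4. The Reduction

We first build a system with one lightly damped mode for each element of $\mathcal Z$. Passivity forces a slow closed-loop pole. To avoid exciting this pole, the controller must keep $k$ lightly damped modes whose frequencies satisfy a product condition. This is cheap only if they are modes that the plant already has. The system is then copied into $M$ distant frequency bands, so that a controller with fewer than $M$ states has no additional pole in one of them.

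Fix an instance of subset product, an odd integer $M\ge1$, and an integer $\Lambda\ge2$. Let $N=4k+1$ and $n=NM$.

We write $X\lesssim Y$ if $X\le2^{q(L_0+M)}Y$ for an absolute polynomial $q$. The implied factor never depends on the controller, on $\Lambda$, or on the parameter $\Gamma$ in
$$F=\Gamma\Lambda,\qquad\varepsilon=(\Gamma F)^{-8},\qquad\Omega=\varepsilon^{-2N-8},\qquad\gamma=\Gamma\Omega^2. \tag{4}$$
The proofs require $\Gamma$ to exceed finitely many quantities that are $\lesssim1$. We fix $\Gamma=2^{q_0(L_0+M)}$ with an absolute integer polynomial $q_0$ that meets all these requirements.

Let $\varrho=2T+3$. We use three standard estimates for polynomials of degree at most $2N$:

- $\|g_1\|\|g_2\|\lesssim\|g_1g_2\|\lesssim\|g_1\|\|g_2\|$, by multiplicativity of the Mahler measure.
- $\|g\|\lesssim\max_{[1,2]}|g|$, by Lagrange interpolation.
- On $|\mu|\le\varrho$, the maps $\mu\mapsto g(\mu)$ and $\mu\mapsto g^{[\mu]}$ have size and Lipschitz constant $\lesssim\|g\|$.

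### 4.1 Construction of the Plant

Let $h(s)=(s+1)^{2k}$. For $\eta\in\{0,1\}^k$, define
$$
\begin{aligned}
a_{\rm o}(s)&=(s+2)\prod_{z\in\mathcal Z}(s^2+1+z), &
c(s)&=s^2h(s)\prod_{i<k}\big(s^2+\tfrac32+z_i^1\big),\\
p_\eta(s)&=\prod_{i\le k}(s^2+1+z_i^{\eta_i}), &
a_\eta(s)&=s\,h(s)\,p_\eta(s).
\end{aligned}
$$
The polynomials $a_{\rm o}$ and $a_\eta$ have degree $N$, and $c$ has degree $N-1$. Writing $p_{2k}$ for the coefficient of $s^{2k}$ in $p$, define the complex linear spaces
$$\mathcal V=\{p\mid p\text{ even},\ \deg p\le2k,\ p(\mathrm j)=Tp_{2k}\},\qquad\mathcal U=h\mathcal V\subset\mathbb C^N .$$
Then $p_\eta\in\mathcal V$ exactly if $\eta$ is a solution. The orthogonal projector $\Pi$ onto $\mathcal U^\perp$ is a real rational matrix.

Let $b=e_N$. For monic $a$ of degree $N$, let $A_a$ be its companion matrix with ones on the superdiagonal. The map $g^\top\mapsto g^\top A_a$ is multiplication by $s$ modulo $a$. Therefore
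$$(a^{[\lambda]})^\top(\lambda I-A_a)=a(\lambda)e_1^\top,\qquad(a^{[\lambda]})^\top b=1. \tag{5}$$

Let $J\in\mathbb R^{M\times M}$ be block diagonal, with one zero block of size one and the blocks $l\Omega\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ for $1\le l\le(M-1)/2$. Its eigenvalues are $\mathrm jl\Omega$ for $|l|\le(M-1)/2$. It has orthonormal eigenvectors $\phi_l$ with $\mathbf 1^\top\phi_l=1$. Put
$$\bar A_a=A_a\otimes\mathbf 1\mathbf 1^\top+I_N\otimes J-\varepsilon I_n,\qquad\bar B=b\otimes\mathbf 1,\qquad\bar C=(c\otimes\mathbf 1)^\top .$$
With $\Theta=(\Pi+\varepsilon I_N)\otimes I_M$, the plant is
$$A=\Theta^{-1}\bar A_{a_{\rm o}}\Theta,\qquad B=\Omega^{-1}\Theta^{-1}\bar B,\qquad C=\bar C\Theta. \tag{6}$$
We mostly work with $\xi=\Theta x$ and $v=u/\Omega$. For $d=0$, they satisfy $\dot\xi=\bar A_{a_{\rm o}}\xi+\bar Bv$.

Define $\zeta_l=s+\varepsilon-\mathrm jl\Omega$, and define $\lambda=\lambda(s)$ by $1/\lambda=\sum_l1/\zeta_l$. For $\operatorname{Re}s>-\varepsilon$, we have $\operatorname{Re}(1/\lambda)=(\operatorname{Re}s+\varepsilon)\sum_l|\zeta_l|^{-2}$. The Cauchy–Schwarz inequality then gives
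$$\operatorname{Re}\lambda\ge(\operatorname{Re}s+\varepsilon)/M>0. \tag{7}$$
If $\dot\xi=\bar A_a\xi+\bar Bv$ and $w=(I_N\otimes\mathbf 1^\top)\xi$, then
$$\dot\xi=(I_N\otimes J-\varepsilon I)\xi+(A_aw+bv)\otimes\mathbf 1. \tag{8}$$
For $\xi(0)=\sigma\otimes\phi_l$, the Laplace transform of (8) yields
$$\hat w=\frac\sigma{\zeta_l}+\frac{A_a\hat w+b\hat v}\lambda. \tag{9}$$

**Lemma 6.** *Let $a$ be $a_{\rm o}$ or any $a_\eta$. Then $\bar A_a$ is Hurwitz, $\bar C(sI-\bar A_a)^{-1}\bar B=c(\lambda)/a(\lambda)$, and the solutions of (8) satisfy*
$$\|\xi\|_2\lesssim\varepsilon^{-N-2}\big(\|\xi(0)\|+\|v\|_2\big). \tag{10}$$
*The plant (6) satisfies Assumption 1 and has a double zero at each point $\mathrm jl\Omega-\varepsilon$.*

*Proof:* All roots of $a$ have nonpositive real part. By (8), an eigenvector $\xi$ of $\bar A_a$ whose eigenvalue has real part greater than $-\varepsilon$ satisfies $\lambda w=A_aw$. Then (7) gives $w=0$, and (8) gives $\xi=0$. Thus $\bar A_a$ is Hurwitz. The transfer function follows from (9) with $\sigma=0$.

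By linearity, it suffices to prove (10) for $\xi(0)=\sigma\otimes\phi_l$. For imaginary $s$, (7) gives $|a(\lambda)|\ge(\varepsilon/M)^N$. Cramer's rule, together with the Neumann series for large $|\lambda|$, shows that
$$\|(\lambda I-A_a)^{-1}\|\lesssim\varepsilon^{-N}/(1+|\lambda|).$$
By (9), $\|w\|_2\lesssim\varepsilon^{-N}(\varepsilon^{-1/2}\|\sigma\|+\|v\|_2)$. Since $J$ is skew-symmetric, (8) implies (10).

The polynomials $c$ and $a_{\rm o}$ are coprime, and the rational function $\lambda$ has degree $M$. Hence $c(\lambda)/a_{\rm o}(\lambda)$ has degree $NM=n$, and the realization is minimal. By (7), it has no zeros with $\operatorname{Re}s>-\varepsilon$. Moreover, $CB=M/\Omega>0$. Finally, $c$ has a double root at $0$, and $\lambda$ vanishes at $\mathrm jl\Omega-\varepsilon$. ∎

### 4.2 Gains of Low Cost

Define $\bar K_\eta=((a_\eta-a_{\rm o})\otimes\mathbf 1)^\top$ and $K_\eta=\Omega\bar K_\eta\Theta$. The feedback $u=-K_\eta x$ is $v=-\bar K_\eta\xi$, and it replaces $\bar A_{a_{\rm o}}$ by $\bar A_{a_\eta}$.

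**Lemma 7.** *For every $\eta\in\{0,1\}^k$, the gain $K_\eta$ lies in $\mathcal P^+$, and for $d=0$ its closed loop satisfies*
$$\|v\|_2\lesssim\varepsilon^{-1/2}\|\xi(0)\|. \tag{11}$$
*If $\eta$ is a solution, then $f_{K_\eta}\le\gamma$.*

*Proof:* The numbers $\frac32+z_i^1$ interlace the numbers $1+z_i^{\eta_i}$. Hence
$$\frac{c(\lambda)}{a_\eta(\lambda)}=\sum_{i=1}^k\frac{\rho_i\lambda}{\lambda^2+1+z_i^{\eta_i}}\qquad\text{with }\rho_i>0,$$
which is a PR function of $\lambda$. By (7) and Lemmas 1 and 6, $K_\eta\in\mathcal P^+$.

Let $\xi(0)=\sigma\otimes\phi_l$. By (9), $\hat v=(\lambda/\zeta_l)U(\lambda)$, where
$$U(\lambda)=-(a_\eta-a_{\rm o})^\top(\lambda I-A_{a_\eta})^{-1}\sigma .$$
The vector $W=(\lambda I-A_{a_\eta})^{-1}\sigma$ also satisfies $(\lambda I-A_{a_{\rm o}})W=\sigma+bU$. Applying (5) to both equations for $W$ and eliminating $e_1^\top W$ gives
$$U(\lambda)=\frac{a_{\rm o}(\lambda)}{a_\eta(\lambda)}\,\sigma^\top a_\eta^{[\lambda]}-\sigma^\top a_{\rm o}^{[\lambda]} .$$
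The factor $p_\eta$ cancels, and $U$ is strictly proper. Thus $U=g(\lambda)/(\lambda h(\lambda))$ with $\deg g\le2k$ and $\|g\|\lesssim\|\sigma\|$. It follows that $|\hat v|\lesssim\|\sigma\|/|\zeta_l|$ on the imaginary axis, which proves (11).

The coefficient $g(0)$ is a multiple of $\sigma^\top a_\eta^{[0]}=\sigma^\top(hp_\eta)$. If $\eta$ is a solution and $\sigma\in\mathcal U^\perp$, it vanishes. In that case
$$|\hat v|\lesssim\|\sigma\|\,\Big|\frac\lambda{\zeta_l(1+\lambda)}\Big|.$$
The last fraction is the Laplace transform of $\mathbf 1^\top\chi$, where $\dot\chi=(J-\mathbf 1\mathbf 1^\top-\varepsilon I)\chi$ and $\chi(0)=\phi_l$. Since $\frac{\mathrm d}{\mathrm dt}\|\chi\|^2\le-2|\mathbf 1^\top\chi|^2$, we obtain $\|v\|_2\lesssim\|\sigma\|$.

The cost can be evaluated on the orthonormal basis $x(0)=e_i\otimes\phi_l$. For these states, $\xi(0)=\Pi e_i\otimes\phi_l+\varepsilon e_i\otimes\phi_l$. The two bounds on $v$ give $\|v\|_2\lesssim1$. By (10) and $\|\Theta^{-1}\|\le1/\varepsilon$, we also have $\|x\|_2\lesssim\varepsilon^{-N-3}\le\Omega$. Therefore $f_{K_\eta}\lesssim\Omega^2$, and the choice of $\Gamma$ gives $f_{K_\eta}\le\gamma$. ∎

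### 4.3 Localization to One Frequency Band

Next, we extract one polynomial of degree at most $N$ from an arbitrary controller of low order and low cost. No bound on the controller matrices is assumed. Let
$$\mathcal D=\{\zeta\in\mathbb C\mid\operatorname{Re}\zeta\ge2\varepsilon,\ |\zeta|\le\varrho\}.$$

**Lemma 8.** *Suppose that an admissible controller of order $\nu<M$ has cost $f\le\Lambda\gamma$. Then there are an index $l$ and a divisor $a$ of $\det(sI-A_{\rm cl})$, written as a polynomial in $\zeta=\zeta_l$, such that $\deg a\le N$, $\|a\|=1$, $|a(0)|\lesssim\varepsilon$, and*
$$\|\Pi a^{[\zeta]}\|\lesssim\frac{F\,|a(\zeta)|}{|a_{\rm o}(\zeta)|\sqrt{\operatorname{Re}\zeta}}+\varepsilon\qquad\text{for all }\zeta\in\mathcal D. \tag{12}$$

*Proof:* *Choice of the band.* There are $n+\nu<(N+1)M$ closed-loop poles, counted with multiplicity. The $M$ open discs of radius $\Omega/2$ centered at the points $\mathrm jl\Omega$ are disjoint. Fix $l$ such that its disc contains at most $N$ poles. Let $a(\zeta)$ be the corresponding divisor, scaled to unit norm.

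The closed-loop transfer function is
$$\frac{C\operatorname{adj}(sI-A)B\;\det(sI-A_c)}{\det(sI-A_{\rm cl})}.$$
By Lemmas 2 and 6, some closed-loop pole lies within $12n\varepsilon$ of $\mathrm jl\Omega$. Hence $a$ has a root of modulus at most $(12n+1)\varepsilon$, and $|a(0)|\lesssim\varepsilon$.

*Local equations.* Fix $\sigma=(\sigma_0,\dots,\sigma_{N-1})^\top\in\mathcal U^\perp$ with $\|\sigma\|\le1$. Consider the closed-loop response to $\xi(0)=\sigma\otimes\phi_l$ with $d=0$. Then $x(0)=\xi(0)/(1+\varepsilon)$ has norm at most one, so
$$\|v\|_2\le\sqrt f/\Omega\le F\le1/\varepsilon .$$
By (10), $\|w\|_2\lesssim\varepsilon^{-N-3}$.

In the rest of the proof, $X\approx Y$ means $\|X-Y\|\lesssim\varepsilon$. For $\zeta\in\mathcal D$, we have $|\zeta/\lambda-1|\lesssim1/\Omega$. Also, (2) gives $\|\hat w\|+|\hat v|\lesssim\varepsilon^{-N-4}$. Multiplying (9) by $\zeta$ therefore yields
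$$(\zeta I-A_{a_{\rm o}})\hat w\approx\sigma+b\hat v\qquad\text{on }\mathcal D. \tag{13}$$
Denote the entries of $w$ by $w_0,\dots,w_{N-1}$, and let $w_N$ be the last entry of $A_{a_{\rm o}}w+bv$. Then (13) reads
$$\zeta\hat w_i-\hat w_{i+1}\approx\sigma_i,\qquad0\le i<N. \tag{14}$$

*Removal of the distant poles.* Each $\hat w_i$, $0\le i\le N$, is strictly proper with denominator $\det(sI-A_{\rm cl})$. For $\zeta\in\mathcal D$, the poles outside the chosen disc have distance at least $\Omega/4$ from $s$. Since $\varepsilon^{-N-3}\Omega^{-1/2}=\varepsilon$, Lemma 3 provides polynomials $g_i$ of degree less than $N$ with $a\hat w_i\approx g_i$ on $\mathcal D$. By (14),
$$\zeta g_i-g_{i+1}\approx\sigma_ia .$$
This holds on $[1,2]\subset\mathcal D$, and hence also for the coefficient vectors. Multiplying by $\zeta^{N-1-i}$ and summing gives
$$\zeta^Ng_0-g_N\approx a(\zeta)\sum_{i<N}\sigma_i\zeta^{N-1-i}.$$
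Divide by $\zeta^N$ and keep the polynomial parts. The left-hand side becomes $g_0$, because $\deg g_N<N$. The right-hand side becomes $\sigma^\top a^{[\zeta]}$. Thus
$$\sigma^\top a^{[\zeta]}\approx g_0(\zeta)\approx a(\zeta)\hat w_0\qquad\text{on }\mathcal D. \tag{15}$$

*Conclusion.* On $\mathcal D$ we have $\operatorname{Re}s\ge\frac12\operatorname{Re}\zeta$, so (2) gives $|\hat v|\le F/\sqrt{\operatorname{Re}\zeta}$. Cramer's rule applied to (13) yields
$$|\hat w_0|\lesssim\frac F{|a_{\rm o}(\zeta)|\sqrt{\operatorname{Re}\zeta}} .$$
Insert this in (15). Since $a$ does not depend on $\sigma$, maximizing over $\sigma$ gives (12). ∎

### 4.4 Recovering a Solution

**Lemma 9.** *The polynomial $a$ of Lemma 8 has degree $N$, and its monic multiple is within distance $1/3$ of $a_\eta$ for some solution $\eta$.*

*Proof:* We first record a consequence of (12). Let $\varepsilon\le\delta\le1/\Gamma$, and suppose that
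$$\operatorname{Re}\mu\ge0,\qquad|\mu|\le\varrho-1,\qquad|a_{\rm o}(\mu)|\gtrsim1,\qquad|a(\mu)|\lesssim\delta .$$
The point $\zeta=\mu+2\delta$ lies in $\mathcal D$ and satisfies $|a_{\rm o}(\zeta)|\gtrsim1$ and $|a(\zeta)|\lesssim\delta$. Hence
$$\|\Pi a^{[\mu]}\|\lesssim F\sqrt\delta. \tag{16}$$

*The slow pole.* Apply (16) with $\mu=0$ and $\delta=\varepsilon$, and put $\delta_1=F\sqrt\varepsilon=\Gamma^{-4}F^{-3}$. Since $a=s\,a^{[0]}+a(0)$, there is $p\in\mathcal V$ with
$$\|a-s\,h\,p\|\lesssim\delta_1. \tag{17}$$
In particular, $1\lesssim\|p\|\lesssim1$. Being even, $p$ is a constant times a product of at most $k$ factors $s^2+1+\beta_i$ with $\beta_i\in\mathbb C$.

Let $\theta\le1/(8kT)$ be a positive number with $1/\theta\lesssim1$. It is specified in the last step, independently of $\Gamma$.

*The remaining poles.* We claim that every $\beta_i$ with $|\beta_i|\le2T$ is within $\theta$ of $\mathcal Z\cup\{-1\}$. Suppose that some $\beta_i$ is not. Choose $\mu$ with $\mu^2=-1-\beta_i$ and $\operatorname{Re}\mu\ge0$. Then
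$$\sqrt\theta\le|\mu|\le\varrho-1,\qquad|a_{\rm o}(\mu)|\ge\theta^{2k},\qquad p(\mu)=0 .$$
By (17), $|a(\mu)|\lesssim\delta_1$. Moreover, the polynomial $g=s\,p/(s-\mu)$ satisfies $\|a^{[\mu]}-hg\|\lesssim\delta_1$. Now (16) gives $\|\Pi(hg)\|\lesssim F\sqrt{\delta_1}\le\Gamma^{-2}$. Hence the distance of $g$ from $\mathcal V$ is $\lesssim\Gamma^{-2}$.

All elements of $\mathcal V$ are even. The odd part of $g$ is
$$\frac{\mu\,s\,p(s)}{s^2-\mu^2},$$
and its norm is $\gtrsim|\mu|\,\|p\|\gtrsim1$. This contradicts the choice of $\Gamma$ and proves the claim.

*Rounding.* The claim implies $|\beta_i|\ge1-\theta$ for all $i$, so $p(\mathrm j)\ne0$. Since $p(\mathrm j)=Tp_{2k}$, there are exactly $k$ factors, and $\prod_i\beta_i=T$. Consequently, $|\beta_i|\le T(1-\theta)^{-k}\le2T$ for every $i$.

Each $\beta_i$ is therefore within $\theta$ of some $\tilde\beta_i\in\mathcal Z\cup\{-1\}$, and
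$$\Big|\prod_i\tilde\beta_i-T\Big|\le T\big((1+2\theta)^k-1\big)\le\tfrac12 .$$
Both numbers are integers, so they are equal. By Lemma 4, the $\tilde\beta_i$ correspond to a solution $\eta$.

Finally, $|\beta_i|\le2T$ implies $|p_{2k}|\gtrsim1$. Then (17) gives $\|a/p_{2k}-a_\eta\|\lesssim\theta+\delta_1$, with an implied factor that does not depend on $\theta$. Fixing first $\theta$ small enough and then $\Gamma$ large enough proves the lemma. ∎

**Theorem 10.** *Let an instance of subset product with $k$ numbers and length $L_0$, an odd integer $M\ge1$, and an integer $\Lambda\ge2$ be given. In time polynomial in $L_0$, $M$, and $\log\Lambda$, one can compute a number $\gamma>0$ and a plant (3) of order $n=(4k+1)M$ with the following properties.*

1. *The plant satisfies Assumption 1, and $L\le q(L_0+M)\log_2\Lambda$ for an absolute polynomial $q$.*
2. *If the instance has a solution, some static gain $K\in\mathcal P^+$ has $f_K\le\gamma$.*
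3. *If it has no solution, every admissible controller of order less than $M$ has $f>\Lambda\gamma$.*

*Proof:* Take the plant (6) and the number $\gamma$ from (4). The polynomials $a_{\rm o}$, $c$ and the projector $\Pi$ are computable in time polynomial in $L_0$. The lengths of $\varepsilon$ and $\Omega$ are at most a polynomial in $L_0+M$ times $\log_2\Lambda$. Since
$$\Theta^{-1}=\big((1+\varepsilon)^{-1}\Pi+\varepsilon^{-1}(I_N-\Pi)\big)\otimes I_M,$$
the same is true of the matrices in (6). Together with Lemma 6, this proves the first statement. The second is Lemma 7, and the third follows from Lemmas 8 and 9. ∎

## 5. Consequences

### 5.1 Hardness of Approximation

The exponential time hypothesis (ETH) states that, for some $\alpha>0$, 3-SAT with $r$ variables cannot be decided in time $O(2^{\alpha r})$. By the sparsification lemma, $r$ may be replaced by the total number of variables and clauses (Impagliazzo et al., 2001).

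**Corollary 11.** *Fix $\kappa\in(0,1)$. Suppose that a polynomial-time algorithm returns, for every plant satisfying Assumption 1, an admissible controller with rational matrices and cost at most $2^{L^{1-\kappa}}f^+$.*

1. *If the controller order is always at most $n^{1-\kappa}$, then P = NP.*
2. *If the controller order is $o(n/\log n)$, then ETH is false.*

*It is also NP-hard to compute a number between $f^+$ and $2^{L^{1-\kappa}}f^+$.*

*Proof:* For given $M$, let $q\ge2$ be an integer polynomial bound on the factor $q(L_0+M)$ in Theorem 10. Choose $\log_2\Lambda=q^{\lceil1/\kappa\rceil}$. Then $2^{L^{1-\kappa}}<\Lambda$, and $L$ is polynomial in $L_0+M$.

If the returned controller has order less than $M$, its cost is below $\Lambda\gamma$ exactly when the instance has a solution. This cost is computed in polynomial time from a Lyapunov equation. The same comparison applies to an estimate of $f^+$, which proves the last assertion.

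For the first statement, take $M=N^{\lceil1/\kappa\rceil}$. This number is odd, polynomial in $L_0$, and larger than $n^{1-\kappa}$.

For the second, fix $\alpha>0$ and take $M=2^{\lceil\alpha N\rceil}+1$. Then $M=n/N\ge\alpha n/\log_2n$, which exceeds the controller order for large $N$. The instance is decided in time $2^{O(\alpha N)}$ times a polynomial in $L_0$, where the constant in the exponent does not depend on $\alpha$. By Section 2.3, $N$ is linear in the number of variables and clauses. As $\alpha$ is arbitrary, ETH fails. ∎

**Remark 1.** An exponential factor is easy to achieve. The gain in the proof of Lemma 5 is computable in polynomial time, so its cost is at most $2^{\mathrm{poly}(L)}$. The stabilizing solution $X^*$ of the LQR Riccati equation satisfies $1\le2\|A\|\|X^*\|+\|B\|^2\|X^*\|^2$. Hence $f^+\ge\operatorname{tr}X^*\ge2^{-\mathrm{poly}(L)}$. Thus, unless P = NP, an efficient static design can improve on simple zero cancellation only by a polynomial in the exponent of its worst-case guarantee.

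### 5.2 Local Minimizers on a Convex Polytope

**Corollary 12.** *For every $k\ge2$, there are a plant of order $4k+1$ satisfying Assumption 1 and a simple, full-dimensional, compact convex polytope $\mathcal P_C\subset\mathcal P^+$ with the following property. A sublevel set of $f_K$ on $\mathcal P_C$ is a union of $\binom k{\lfloor k/2\rfloor}$ disjoint compact sets. Each contains an interior point of $\mathcal P_C$ and a local minimizer of $f_K$ over $\mathcal P_C$.*

*Proof:* Take $m_i=2$, $t=2^{\lfloor k/2\rfloor}$, $M=1$, and $\Lambda=2$. This instance has $\binom k{\lfloor k/2\rfloor}$ solutions. By Lemmas 5 and 7, some polytope $\mathcal P_C\subset\mathcal P^+$ contains all gains $K_\eta$ in its interior. A small generic translation of its facets makes it simple.

Let $a_K(\zeta)=\det((\zeta-\varepsilon)I-A+BK)$. By Lemmas 8 and 9, the set $\{K\in\mathcal P_C\mid f_K\le2\gamma\}$ is the union, over the solutions $\eta$, of the compact sets
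$$\mathcal L_\eta=\{K\in\mathcal P_C\mid f_K\le2\gamma,\ \|a_K-a_\eta\|\le1/3\}.$$
These sets are disjoint, because the $a_\eta$ are distinct integer polynomials. By Lemma 7, $K_\eta\in\mathcal L_\eta$. A minimizer of $f_K$ over $\mathcal L_\eta$ is a local minimizer over $\mathcal P_C$. ∎

A continuous descent trajectory in $\mathcal P_C$ that starts at $K_\eta$ stays in $\mathcal L_\eta$. The trajectories of the projected gradient flow of Gießler et al. (2026) therefore need not have a common limit. The proof of their Theorem 14 infers a unique constrained minimizer from gradient dominance and convexity of the polytope, and this is the step that fails. The flow still preserves passivity and does not increase the cost.

### 5.3 The Price of a Low Controller Order

On the plants (6), the obstruction disappears at order $n$. The controller below uses dynamic state feedback to separate two input channels, an idea due to Rotea and Khargonekar (1991).

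**Proposition 13.** *Every plant (6) has a strictly passivating controller of order $n$ with $f\le\gamma$, whether or not the instance has a solution.*

*Proof:* Fix any $\eta\in\{0,1\}^k$. Let $g=h\cdot((s^2+1)^k+T)\in\mathcal U$ and $\psi=g\otimes\mathbf 1/M$. Then $\psi^\top\bar B=1$ and $\psi^\top\Theta=\varepsilon\psi^\top$. Define the controller by
$$\xi_1=x_c+\bar B\psi^\top\xi,\qquad v=-\bar K_\eta\xi_1,\qquad\dot x_c=\bar A_{a_\eta}\xi_1-\bar B\psi^\top(\bar A_{a_{\rm o}}\xi+\bar Bv).$$
With $\xi_2=\xi-\xi_1$, the closed loop is
$$\dot\xi=\bar A_{a_\eta}\xi+\bar B\bar K_\eta\xi_2+\bar Bd/\Omega,\qquad\dot\xi_2=\bar A_{a_{\rm o}}\xi_2 .$$
Let $P$ certify (1) for $(\bar A_{a_\eta},\bar B/\Omega,\bar C)$, and let $P_2\succ0$ be a strict Lyapunov matrix of $\bar A_{a_{\rm o}}$. For large $\tau$, the matrix $\operatorname{diag}(P,\tau P_2)$ certifies (1) for the closed loop.

For $d=0$, we have $\dot\xi_1=\bar A_{a_\eta}\xi_1$ and $\xi_1(0)=\varepsilon\bar B\psi^\top x(0)$. For a unit initial state, (11) gives $\|v\|_2\lesssim\sqrt\varepsilon$. Applying (10) to $\xi_1$ and $\xi_2$ gives $\|x\|_2\lesssim\varepsilon^{-N-3}$. Hence $f\lesssim\Omega^2$, and so $f\le\gamma$. ∎

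**Corollary 14.** *For every odd $M$ and every integer $\Lambda\ge2$, there is a plant of order $n=5M$ that satisfies Assumption 1 and has the following property. Every admissible controller of order less than $n/5$ costs more than $\Lambda$ times as much as a fixed strictly passivating controller of order $n$.*

*Proof:* The instance $k=1$, $m_1=2$, $t=3$ has no solution. Apply Theorem 10 and Proposition 13. ∎

## 6. Conclusion and Outlook

LQR design under a passivity constraint is NP-hard to approximate within $2^{L^{1-\kappa}}$, already for one input and one collocated port. The passivating gains form a convex set in this case, so better convex inner approximations cannot remove the difficulty. Allowing an LTI controller with $n^{1-\kappa}$ states does not remove it either.

The constructed plants have very small damping and widely separated scales. The results therefore leave room for algorithms whose running time depends polynomially on a condition number. They also do not cover nonlinear controllers or controllers whose order is at least proportional to that of the plant, apart from the separation in Corollary 14.

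## References

Ahmadi, A.A., Chaudhry, A., Narang, I., and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Barkai, G. and Shames, I. (2026). On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.

Blondel, V. and Tsitsiklis, J.N. (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35(6).

Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability*. Freeman.

Gießler, A. and Hohmann, S. (2026). A lifted Hessian–Riemannian gradient flow for LQR synthesis under passivity constraints. arXiv:2611.20757.

Gießler, A., Jané-Soneira, P., and Hohmann, S. (2026). Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854.

Guruswami, V. and Vardy, A. (2005). Maximum-likelihood decoding of Reed–Solomon codes is NP-hard. *IEEE Trans. Inf. Theory*, 51(7).

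Heuberger, P.S.C., Van den Hof, P.M.J., and Wahlberg, B. (eds.) (2005). *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4).

Ioannou, P.A. and Sun, J. (1996). *Robust Adaptive Control*. Prentice Hall.

Lee, D. (2026). When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Megretski, A. (1994). On the order of optimal controllers in the mixed $H_2/H_\infty$ control. *Proc. 33rd IEEE Conf. Decision and Control*.

Pai, C.-F., Watanabe, Y., Tang, Y., and Zheng, Y. (2026). Policy optimization of mixed $H_2/H_\infty$ control: Benign nonconvexity and global optimality. arXiv:2603.04843.

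Rotea, M.A. and Khargonekar, P.P. (1991). $H^2$-optimal control with an $H^\infty$-constraint: The state feedback case. *Automatica*, 27(2).

Scruggs, J.T. (2025). Optimal $H_2$ control with passivity-constrained feedback: Convex approach. arXiv:2505.10811.

Toker, O. and Özbay, H. (1995). On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback. *Proc. American Control Conf.*
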